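\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hr}{\mathcal{H}_r}

\title{Sparse Quasi-optimal Networks: Analytic Functions in Any Fixed Dimension\\ at a Cost Almost Linear in the Number of Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quasi-optimal polynomial with $M$ terms approximates an analytic function of $d$ variables to $n\asymp M^{1/d}$ binary digits. For every fixed $d$ we construct a deep ReLU network, with skip connections, which attains this accuracy with $M^{1+o(1)}$ weights and uses only $n^{1+o(1)}$ of them at any one input. The dimension therefore disappears from the exponent of the evaluation cost. The method is linear and applies to Banach-valued functions. The hidden layers do not depend on the target, the output weights are bounded and linear in the target, and the absolute values of the features sum to at most $2$. For classes defined by Taylor, Legendre or Chebyshev coefficient bounds, the exponent of the cost is optimal among all ReLU networks, and the exponent of the size is optimal among fixed architectures whose weights depend continuously on the target. For these classes, continuous methods based on a fixed partition into polynomially many cells need $n^{d-o(1)}$ parameters on some cell.
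\end{abstract}

\noindent\textbf{Keywords:} Deep Neural Networks, Approximation Theory, Sparse Activation, Model Reduction

\section{Introduction}

We construct deep neural networks which reach the accuracy of an $M$-term quasi-optimal polynomial in $d$ variables, with $d$ fixed, and can be evaluated in $M^{1/d+o(1)}$ operations. Our starting point is the work of Daws and Webster \cite{DW}, who reach this accuracy with a ReLU network of complexity $O(M^{1+2/d})$ containing one block for each polynomial term. We consider the same functions, and allow them to take values in a real Banach space $V$.

\begin{assumption}\label{as:class}
The function $u:[0,1]^d\to V$ has an expansion
\begin{equation}
u(\bm y)=\sum_{\bm\nu\in\mathbb N_0^d}c_{\bm\nu}\Psi_{\bm\nu}(\bm y),\qquad \|c_{\bm\nu}\|\le e^{-b(\bm\nu)},
\end{equation}
where
\begin{enumerate}
\item $\Psi_{\bm\nu}(\bm y)=\prod_{i=1}^d\psi_{\nu_i}(y_i)$, and $\psi_j$ is a polynomial of degree $j$ with $|\psi_j|\le1$ on $[0,1]$;
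\item $c_0|\bm\nu|-C_0\le b(\bm\nu)\le C_0(1+|\bm\nu|)$ for some $c_0,C_0>0$, where $|\bm\nu|=\nu_1+\dots+\nu_d$.
\end{enumerate}
\end{assumption}

For given $\{\Psi_{\bm\nu}\}$ and $b$, we write $\U$ for the class of all such $u$. The second condition follows from the hypotheses on $b$ in \cite{DW,TWZ}. Solution maps of many parametric elliptic PDEs are of this form \cite{TWZ}.

The quasi-optimal approximation $u_{\Lambda_M}=\sum_{\bm\nu\in\Lambda_M}c_{\bm\nu}\Psi_{\bm\nu}$ keeps the $M$ indices with the largest bounds $e^{-b(\bm\nu)}$. Its error is at most
\begin{equation}\label{eq:qo}
CM\exp\big(-(\kappa M)^{1/d}\big)
\end{equation}
for some $\kappa>0$; see \cite{TWZ} for the sharp constant. Thus $n$ correct digits take $M\asymp n^d$ terms. This price is paid once in storage and again at every evaluation. A surrogate is usually built in order to be evaluated very many times, so it is natural to ask whether the second payment can be avoided. Subdividing the domain helps very little, because $K$ cells lower the required degree only by a factor of order $\log K$.

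Our main result, Theorem \ref{thm:main}, shows that it can be avoided. For fixed $d$ and every $u\in\U$ we obtain the accuracy \eqref{eq:qo} with an approximation
\begin{equation}\label{eq:form}
u_{NN}(\bm y)=\sum_{a=1}^N\theta_a(u)\,\phi_a(\bm y),\qquad N\le M^{1+o(1)},
\end{equation}
in which the maps $\theta_a$ are linear and uniformly bounded on $\U$, the features $\phi_a$ do not depend on $u$, and
\begin{equation}\label{eq:sparse}
\#\{a:\phi_a(\bm y)\ne0\}\le M^{1/d+o(1)},\qquad \sum_a|\phi_a(\bm y)|\le2\qquad\text{for all }\bm y\in[0,1]^d.
\end{equation}
The whole of \eqref{eq:form}, including the search for the nonzero features, is a ReLU network with $M^{1+o(1)}$ weights. At every input only $M^{1/d+o(1)}$ of these weights are multiplied by a nonzero number. We call the largest such count the \emph{cost} of the network; Section \ref{sec:nn} gives the precise definition. With a budget $A$ for the cost, the error is
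\[
\exp\big(-A^{1-o(1)}\big)
\]
in every fixed dimension, and the size of the network is polynomial in $A$.

For parametric PDEs satisfying Assumption \ref{as:class}, this is a statement about model reduction. There is a dictionary of $n^{d+o(1)}$ elements of $V$ such that every solution lies within $2^{-n}$ of a combination of $n^{1+o(1)}$ of them. The coefficients of the combination have $\ell^1$ norm at most $2$.

Theorem \ref{thm:lower} gives lower bounds for scalar Taylor, Legendre and Chebyshev expansions. No ReLU network of any size has cost $o(M^{1/d})$ at this accuracy, and no method that depends continuously on $u$ has $o(M)$ parameters. Continuous methods built on a fixed mesh of polynomial size need $M^{1-o(1)}$ parameters on some cell.

These results are asymptotic, and we make no claim about moderate values of $M$. Our networks have skip connections and some exponentially large hidden weights, and they are evaluated in exact real arithmetic.

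\subsection{Context and Related Works}

Earlier results on ReLU approximation of analytic functions bound the size of the network. Building on the approximate multiplication of Yarotsky \cite{Yar17}, E and Wang \cite{EW} obtain $n$ digits with size $O(n^{2d})$ for absolutely convergent power series. Daws and Webster \cite{DW} obtain $O(n^{d+2})$, and Opschoor, Schwab and Zech \cite{OSZ} obtain $O(n^{d+1})$. Lai, Sun and Wang \cite{LSW} give bounds for adjustable width and depth. As bounds on the cost, all of these have an exponent that grows with $d$.

Sparse activation has been studied for memorization \cite{Koy}, for Lipschitz targets \cite{Bay,Kra}, and in terms of the number of experts used simultaneously \cite{BR}. For Lipschitz targets one can send each input to a small cell with its own local model. For analytic targets Theorem \ref{thm:lower} shows that, with polynomially many cells and continuous local models, this saves only a logarithmic factor. In model reduction, libraries of local spaces are analyzed in \cite{Bon} and sparse approximation from a dictionary in \cite{BN}. To our knowledge, no linear method of polynomial size was known whose sparsity has an exponent independent of $d$.

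Our tools come from computer algebra. Kedlaya and Umans \cite{KU} showed that a polynomial over a finite field can be stored in almost linear space and evaluated in polylogarithmic time. They trade a large degree for more variables, and then repeatedly reduce the evaluation point modulo small primes. We follow this two-stage plan. The first stage was adapted to real numbers, with rounding, by Ghosh et al.\ \cite{GHHKS}, who use it with modular arithmetic to evaluate a real polynomial at many points at once. Modular tables depend discontinuously on the coefficients, however, and do not give an approximation of the form \eqref{eq:form}.

We replace the modular stage by interpolation along real polynomial curves. Curves through stored points are used over finite fields in \cite{BKW,BGKM}. Our curves have the digits of the evaluation point as their coefficients, as in Toom--Cook multiplication \cite{Toom,Cook}. The main new ingredient is Proposition \ref{prop:stencil}: this recursion can be arranged so that it ends on a grid barely finer than the degree requires, has few nodes, and has weights of total mass at most $2$.

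\subsection{Outline of Paper}

Section \ref{sec:poly} reduces $u$ to polynomials of small degree and proves the sparse interpolation formula. Section \ref{sec:nn} builds the network and proves the upper and lower bounds. Two auxiliary networks are constructed in the appendices. Throughout, $\log$ is the logarithm to base $2$, and the constants $c,C>0$ may change from line to line.

\section{Sparse evaluation of quasi-optimal approximations}\label{sec:poly}

\subsection{Coefficient bounds}

For $0<r\le1$, let $\Hr$ be the set of smooth functions $u:[0,1]^d\to V$ such that
\begin{equation}\label{eq:Hr}
\|\partial^{\bm\alpha}u(\bm y)\|\le\bm\alpha!\,r^{-|\bm\alpha|}\qquad\text{for all }\bm\alpha\in\mathbb N_0^d,\ \bm y\in[0,1]^d.
\end{equation}

\begin{lemma}\label{lem:class}
There are $r$ and $C_1$, depending only on $d,c_0,C_0$, such that $\U\subset C_1\Hr$.
\end{lemma}

\begin{proof}
By Bernstein's inequality, $|\psi_j|\le e^{c_0j/2}$ in the Bernstein ellipse of $[0,1]$ with parameter $e^{c_0/2}$. Choose $r\le1$ so that this ellipse contains every closed disc of radius $r$ centered in $[0,1]$. Cauchy's estimate gives $|\partial^{\bm\alpha}\Psi_{\bm\nu}|\le\bm\alpha!\,r^{-|\bm\alpha|}e^{c_0|\bm\nu|/2}$ on $[0,1]^d$. We may therefore differentiate term by term and take $C_1=e^{C_0}\sum_{\bm\nu}e^{-c_0|\bm\nu|/2}$.
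\end{proof}

A Taylor polynomial that is accurate to $n$ digits has degree of order $n$. We lower the degree by treating the powers $x_i,x_i^q,x_i^{q^2},\dots$ as separate variables, as in \cite{KU,GHHKS}. Fix an integer $n\ge4$ and a power of two $q\ge2$, and put
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\lceil\log_q(n+3)\rceil,\qquad m=d\ell,\qquad k=2^{\lceil\log(mq)\rceil},\\
p=\lceil\log(4d/r)\rceil,\qquad s=n+2\log k+3,\qquad S=s+p-1.
\end{gathered}
\end{equation}
A vector $\bm Y\in\{0,\dots,2^S\}^d$ represents the point $2^{-S}\bm Y$. Its expansion center and local coordinates are
\[
\bm\xi(\bm Y)=2^{-p}\lfloor2^{p-S}\bm Y\rfloor,\qquad \bm x=2^{p-1}\big(2^{-S}\bm Y-\bm\xi(\bm Y)\big).
\]
The center belongs to $\Xi=(2^{-p}\Z\cap[0,1])^d$, and each $x_i$ belongs to $2^{-s}\Z\cap[0,\frac12]$. For $1\le i\le d$ and $0\le j<\ell$, let $z_{ij}$ be obtained from $x_i$ by $j\log q$ applications of the rounded square
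\[
z\mapsto2^{-s}\lfloor2^sz^2\rfloor.
\]
This defines a point $\bm z(\bm Y)\in(2^{-s}\Z\cap[0,\frac12])^m$, which does not depend on $u$.

\begin{lemma}\label{lem:lift}
For $u\in\Hr$ and $\bm\xi\in\Xi$ there is a $V$-valued polynomial $g_{\bm\xi}$ in $m$ variables, of total degree at most $k$ and linear in $u$, such that $\|g_{\bm\xi}\|\le2$ on $[-1,1]^m$ and
\begin{equation}\label{eq:lift}
\big\|u(\bm y)-g_{\bm\xi(\bm Y)}(\bm z(\bm Y))\big\|\le2^{-n}
\end{equation}
whenever $\bm y\in[0,1]^d$, $\bm Y\in\{0,\dots,2^S\}^d$ and $|\bm Y-2^S\bm y|_\infty\le1$.
\end{lemma}

\begin{proof}
Let $u_{\bm\xi,\bm\nu}=2^{(1-p)|\bm\nu|}\partial^{\bm\nu}u(\bm\xi)/\bm\nu!$. By \eqref{eq:Hr} we have $\|u_{\bm\xi,\bm\nu}\|\le(2d)^{-|\bm\nu|}$, and so
\begin{equation}\label{eq:l1}
\sum_{\bm\nu}\|u_{\bm\xi,\bm\nu}\|\le\Big(1-\frac1{2d}\Big)^{-d}\le2.
\end{equation}
For $0\le\nu_i<q^\ell$ write $\nu_i=\sum_{j<\ell}\nu_{ij}q^j$ with $0\le\nu_{ij}<q$, and define
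\[
g_{\bm\xi}(\bm z)=\sum_{\bm\nu\in\{0,\dots,q^\ell-1\}^d}u_{\bm\xi,\bm\nu}\prod_{i=1}^d\prod_{j=0}^{\ell-1}z_{ij}^{\nu_{ij}}.
\]
The total degree is at most $m(q-1)\le k$. By \eqref{eq:l1}, on $[-1,1]^m$ this polynomial is bounded by $2$ and is $2k$-Lipschitz in the maximum norm.

Now let $\bm\xi=\bm\xi(\bm Y)$. There are three errors to estimate. First,
\[
\|u(\bm y)-u(2^{-S}\bm Y)\|\le(d/r)2^{-S}\le2^{-s-1}\le2^{-n-2}.
\]
Second, \eqref{eq:Hr} and Taylor's theorem give $u(2^{-S}\bm Y)=\sum_{\bm\nu}u_{\bm\xi,\bm\nu}\bm x^{\bm\nu}$. The value of $g_{\bm\xi}$ at the point $(x_i^{q^j})_{i,j}$ is a partial sum of this series. Every omitted term has $|\bm\nu|\ge q^\ell\ge n+3$, so by \eqref{eq:l1} the omitted terms contribute at most $2^{-n-2}$.

Third, squaring is $1$-Lipschitz on $[0,\frac12]$, so the rounding errors add up to at most
\[
|z_{ij}-x_i^{q^j}|\le2^{-s}\ell\log q\le k2^{-s}.
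\]
This changes the value of $g_{\bm\xi}$ by at most $2k^22^{-s}=2^{-n-2}$. The three bounds give \eqref{eq:lift}.
\end{proof}

\subsection{A sparse interpolation formula}

We will store the values of $g_{\bm\xi}$ on a coarse grid. The next proposition recovers the value at a point of a very fine grid from a few stored values. The number of values does not depend on the number of variables, and the weights do not depend on the point.

\begin{proposition}\label{prop:stencil}
Let $k\ge2$ be a power of two, let $s\ge1$ be an integer, and put $\lambda=32+\lceil\log(sk)\rceil$. There are integers
\[
Q\le4k\lambda^6,\qquad t\le s\,k^{C\log\lambda},
\]
where $C$ is an absolute constant, real numbers $w_1,\dots,w_t$ with $\sum_\omega|w_\omega|\le2$, and maps $\rho_1,\dots,\rho_t:2^{-s}\Z\to Q^{-1}\Z$ with $|\rho_\omega(z)-z|\le\frac14$, such that
\begin{equation}\label{eq:stencil}
g(z_1,\dots,z_m)=\sum_{\omega=1}^tw_\omega\,g\big(\rho_\omega(z_1),\dots,\rho_\omega(z_m)\big)
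\end{equation}
for every $m$, every $V$-valued polynomial $g$ of total degree at most $k$ in $m$ variables, and all $z_1,\dots,z_m\in2^{-s}\Z$.
\end{proposition}

The formula is a composition of steps, each of which shortens the binary expansions of the coordinates. A step is specified by three positive integers $(E,\beta,h)$. Every $z\in2^{-(h+E\beta)}\Z$ can be written uniquely as
\[
z=2^{-h}\sum_{j=0}^EX_j2^{-j\beta},\qquad X_0\in\Z,\quad X_1,\dots,X_E\in\{0,\dots,2^\beta-1\}.
\]
We associate with $z$ the polynomial $\gamma_z(\tau)=2^{-h}\sum_{j=0}^EX_j\tau^j$, so that $\gamma_z(2^{-\beta})=z$. Put $J=Ek/2$, and let $v_{-J},\dots,v_J$ be the values at $2^{-\beta}$ of the Lagrange basis polynomials for the integer nodes $-J,\dots,J$.

\begin{lemma}\label{lem:step}
For every polynomial $g$ of total degree at most $k$ and all $z_1,\dots,z_m\in2^{-(h+E\beta)}\Z$,
\begin{equation}\label{eq:step}
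g(z_1,\dots,z_m)=\sum_{i=-J}^Jv_i\,g\big(\gamma_{z_1}(i),\dots,\gamma_{z_m}(i)\big).
\end{equation}
For every node $i$ we have $\gamma_z(i)\in2^{-h}\Z$, and
\begin{equation}\label{eq:stepbounds}
|\gamma_z(i)-z|\le2^{\beta-h}(Ek)^E,\qquad \sum_{i=-J}^J|v_i|\le1+2^{2-\beta}\log(Ek).
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $\tau\mapsto g(\gamma_{z_1}(\tau),\dots,\gamma_{z_m}(\tau))$ has degree at most $Ek=2J$, so \eqref{eq:step} is Lagrange's formula. The numbers $X_j$ and $i$ are integers, so $\gamma_z(i)\in2^{-h}\Z$. Since $|z-2^{-h}X_0|\le2^{-h}$ and $E\le2^E$,
\[
|\gamma_z(i)-z|\le2^{-h}\big(1+(2^\beta-1)EJ^E\big)\le2^{\beta-h}(Ek)^E.
\]
Finally, with $\tau=2^{-\beta}\le\frac12$,
\[
|v_i|=\frac{\tau}{|\tau-i|}\cdot\frac{\prod_{j=1}^J(j^2-\tau^2)}{(J+i)!\,(J-i)!}\le\frac{\tau}{|\tau-i|},
\]
because $(J+i)!\,(J-i)!\ge(J!)^2$. Hence $|v_0|\le1$, and $|v_i|\le2\tau/|i|$ for $i\ne0$. The sum is at most $1+4\tau(1+\ln J)$, and $1+\ln J\le\log(Ek)$.
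\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stencil}]
We say that a number \emph{has $h$ digits} if it lies in $2^{-h}\Z$. A step $(E,\beta,h)$ accepts numbers with $h+E\beta$ digits and returns numbers with $h$ digits. Put $\mu=\lceil3\log\lambda\rceil$, and note that $\mu\le\lambda$. We will choose a sequence of steps, each of which satisfies
\begin{equation}\label{eq:good}
\beta\ge\mu,\qquad \log(Ek)\le\lambda,\qquad 2^{\beta-h}(Ek)^E\le2^{-\mu}.
\end{equation}

The first steps use curves of high degree, and roughly replace the number of digits by its square root. Define
\[
j_1=3+\lceil\tfrac12\log s\rceil,\qquad j_{i+1}=\lceil j_i/2\rceil+1,\qquad E_i=2^{j_i}.
\]
Then $0\le j_{i+1}-3\le(j_i-3)/2$. Let $R_1$ be the first index with $j_{R_1}=3$, so that $R_1\le\log\lambda+2$. For $i=1,\dots,R_1$ we take the step
\[
(E,\beta,h)=(E_i,\ E_i\lambda,\ 3E_i\lambda).
\]
The first step accepts $s$ digits because $E_1^2\ge s$. Each later step accepts the output of its predecessor because $E_{i+1}^2\ge4E_i$. We have $\log(E_ik)\le4+\frac12\log s+\log k\le\lambda$, and therefore $2^{\beta-h}(E_ik)^{E_i}\le2^{-E_i\lambda}$. Thus \eqref{eq:good} holds. After these steps the numbers have $24\lambda$ digits.

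The remaining steps use lines. Let $R_2=\lceil\log(24\lambda)\rceil$. For $i=R_2-1,\dots,0$, in this order, we take the step
\[
(E,\beta,h)=(1,\ 2^i\mu,\ \log k+\mu+2^i\mu).
\]
It accepts $\log k+\mu+2^{i+1}\mu$ digits. This is at least $24\lambda$ for the first of these steps, and it equals the output length of the preceding step for the others. Here $2^{\beta-h}k=2^{-\mu}$, so \eqref{eq:good} holds again. The final numbers lie in $Q^{-1}\Z$, where $Q=4^\mu k\le4k\lambda^6$.

There are $R=R_1+R_2\le2\log\lambda+8\le\lambda$ steps in all. Let $\omega$ range over all choices of one node in each step. Let $w_\omega$ be the product of the corresponding Lagrange weights, and let $\rho_\omega$ be the composition of the corresponding maps $z\mapsto\gamma_z(i)$. Repeated use of \eqref{eq:step} gives \eqref{eq:stencil}. By \eqref{eq:stepbounds} and \eqref{eq:good}, the displacements in all the steps sum to at most $R2^{-\mu}\le\lambda^{-2}\le\frac14$, and
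\[
\sum_\omega|w_\omega|\le(1+4\lambda2^{-\mu})^R\le(1+4\lambda^{-2})^\lambda\le e^{1/8}<2.
\]

It remains to count the terms. From $j_l-3\le2^{1-l}(j_1-3)$ we obtain
\begin{equation}\label{eq:count}
E_1\cdots E_{i-1}E_i^2\le8^{i+1}\,2^{2(j_1-3)}\le4s\cdot8^{i+1},\qquad 1\le i\le R_1.
\end{equation}
A step has $Ek+1\le2Ek$ nodes. Hence $t\le(2k)^RE_1\cdots E_{R_1}\le32s(16k)^R\le s\,k^{C\log\lambda}$.
\end{proof}

\section{Construction and Analysis of the sparse quasi-optimal Network}\label{sec:nn}

As in \cite{DW}, a network is a directed acyclic graph with weighted edges. Its \emph{sources} are the inputs and the constant $1$, and the biases are the weights of the edges leaving the constant. Every other node forms the weighted sum of its incoming values. A hidden node then applies $\sigma(x)=\max\{x,0\}$, and the output node returns the sum itself. The weights entering the output node belong to $V$, and all other weights are real.

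The \emph{complexity} is the number of edges, and the \emph{depth} is the length of the longest path. An edge is \emph{active} at a given input if it leaves a source, or leaves a hidden node whose value is nonzero. We define
\[
\operatorname{cost}(u_{NN})=\max_{\bm y\in[0,1]^d}\#\{\text{edges active at }\bm y\}.
\]
In particular, every bias counts towards the cost. A node with no active incoming edge has the value zero and need not be visited. A forward pass which pushes only nonzero values along their outgoing edges therefore takes $O(\operatorname{cost}(u_{NN}))$ arithmetic operations, those at the output node being operations in $V$. A closely related model of conditional computation is used in \cite{Koy}.

\subsection{The sparse quasi-optimal network}

We begin with some standard operations. Since $x=\sigma(x)-\sigma(-x)$, an affine combination of $j$ quantities can be formed and stored with $O(j)$ edges. Absolute values, minima and maxima of two numbers take $O(1)$ edges. For an integer $x$, a bit $\epsilon\in\{0,1\}$ and a number $0\le v\le B$, we have
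\begin{equation}\label{eq:gates}
\mathbf 1[x\ge1]=\sigma(x)-\sigma(x-1),\qquad \epsilon v=\sigma(v-B+B\epsilon).
\end{equation}
Successive comparison and subtraction gives the binary digits $\epsilon_j$ of an integer in $[0,2^h)$ with $O(h)$ edges, as in \cite{BMM}. Its product with another such integer $v$ is $\sum_j2^j\epsilon_jv$, which takes a further $O(h)$ edges. All of these computations are exact. The constants in the next three lemmas are absolute.

\begin{lemma}\label{lem:nodes}
In Proposition \ref{prop:stencil}, the values $\rho_1(z),\dots,\rho_t(z)$ for $z\in2^{-s}\Z\cap[0,\frac12]$ are computed by a network with at most $s\,k^{C\log\lambda}$ edges.
\end{lemma}

\begin{proof}
The input and output of every step lie in $(-1,1)$. Consider a step $(E,\beta,h)$ applied to one number $z$. The binary digits of the integer $2^{h+E\beta}(z+1)$ give $X_0+2^h,X_1,\dots,X_E$ with $O(h+E\beta)$ edges. The $Ek+1$ values $\gamma_z(i)$ are fixed linear combinations of $X_0,\dots,X_E$ and take $O(E^2k)$ edges.

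For $i\le R_1$, the $i$-th step thus takes $O(E_i^2k\lambda)$ edges for each of at most $(2k)^{i-1}E_1\cdots E_{i-1}$ numbers. By \eqref{eq:count} this is $O(s\lambda(16k)^i)$ edges. Each of the remaining steps takes $O(k\lambda^2)$ edges for each of at most $t$ numbers. Summing over the steps, and using $\lambda\le k^{\log\lambda}$, proves the lemma.
\end{proof}

The next lemma lets all $t$ terms of \eqref{eq:stencil} read from one table, while the edges that serve the other entries stay inactive.

\begin{lemma}\label{lem:route}
Let $N,t\ge2$ and fix numbers $v_1,\dots,v_t\ge0$. There is a network with inputs $a_1,\dots,a_t\in\{1,\dots,N\}$ which has hidden nodes with the values
\[
\Phi_a=\sum_{\omega:\,a_\omega=a}v_\omega,\qquad a=1,\dots,N.
\]
Its complexity is at most $C(N+t)\log^3(N+t)$. Its depth, and its number of active edges at each such input, are at most $Ct\log^3(N+t)$.
\end{lemma}

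The proof is in Appendix \ref{app:route}. A continuous network cannot round its input to a grid exactly, and an inexact digit could activate a large part of the network. The following lemma, proved in Appendix \ref{app:real}, avoids this at every input.

\begin{lemma}\label{lem:real}
Let $S\ge1$. There are functions $\pi_0,\dots,\pi_d:[0,1]^d\to[0,1]$ with sum $1$, and maps $\bm Y^0,\dots,\bm Y^d:[0,1]^d\to\{0,\dots,2^S\}^d$ with $|\bm Y^j(\bm y)-2^S\bm y|_\infty\le1$, with the following property. Let $\mathcal N$ be a network of complexity $W'$ and depth at most $A'$ which has at most $A'$ active edges at every input in $\{0,\dots,2^S\}^d$. Then the function
\[
\bm y\mapsto\sum_{j=0}^d\pi_j(\bm y)\,\mathcal N(\bm Y^j(\bm y))
\]
is realized by a network of complexity at most $(d+1)W'+Cd^2S$, whose cost and depth are at most $(d+1)A'+Cd^2S$. Its output weights are copies of the output weights of $\mathcal N$, and its other weights do not depend on them.
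\end{lemma}

We can now assemble the network. We first give bounds in which every parameter, including the dimension, is explicit.

\begin{theorem}\label{thm:explicit}
There is an absolute constant $C$ with the following property. Let $d\ge1$ and $n\ge4$ be integers, let $0<r\le1$, and let $q\ge2$ be a power of two. Put $L=\log(dnq/r)$, $\ell=\lceil\log_q(n+3)\rceil$ and
\begin{equation}\label{eq:WA}
W=(qn/r)^d\,(dL)^{Cd\ell},\qquad A=n\,(dqL)^{C\log L}.
\end{equation}
There are $N\le W$ continuous piecewise linear functions $\phi_a$ on $[0,1]^d$, and linear maps $\theta_a$ with values in $V$, such that for all $u\in\Hr$ and $\bm y\in[0,1]^d$:
\begin{enumerate}
\item the function $u_{NN}=\sum_a\theta_a(u)\phi_a$ satisfies $\|u(\bm y)-u_{NN}(\bm y)\|\le2^{-n}$;
\item $\|\theta_a(u)\|\le2$ for all $a$, $\sum_a|\phi_a(\bm y)|\le2$, and at most $A$ of the numbers $\phi_a(\bm y)$ are nonzero;
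\item $u_{NN}$ is a ReLU network of complexity at most $W+A$, whose cost and depth are at most $A$. Its output weights are $\pm\theta_a(u)$, and its graph and other weights do not depend on $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the parameters \eqref{eq:params}, and apply Proposition \ref{prop:stencil} with these values of $k$ and $s$. An \emph{address} is a pair
\[
a=(\bm\xi,\bm\zeta)\in\Xi\times(Q^{-1}\Z\cap[-1,1])^m,
\]
and we set $\theta_a(u)=g_{\bm\xi}(\bm\zeta)$. By Lemma \ref{lem:lift}, this is linear in $u$ and has norm at most $2$. The number of addresses is $N=(2^p+1)^d(2Q+1)^m$. We number them lexicographically, so that the number of an address is an affine function of $(\bm\xi,\bm\zeta)$.

For $\bm Y\in\{0,\dots,2^S\}^d$ and $1\le\omega\le t$, let
\[
a_\omega(\bm Y)=\big(\bm\xi(\bm Y),\ \rho_\omega(\bm z(\bm Y))\big),
\]
where $\rho_\omega$ acts on each coordinate. This is an address, since $\rho_\omega$ maps points of $[0,\frac12]$ into $[-\frac14,\frac34]$. By \eqref{eq:stencil},
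\begin{equation}\label{eq:lookup}
g_{\bm\xi(\bm Y)}(\bm z(\bm Y))=\sum_{\omega=1}^tw_\omega\,\theta_{a_\omega(\bm Y)}(u).
\end{equation}

We build a network $\mathcal N$ which computes \eqref{eq:lookup} from $\bm Y$ in three parts.
\begin{enumerate}
\item[(a)] The binary digits of $\bm Y$ give $\bm\xi(\bm Y)$ and $\bm x$. At most $d\ell\log q\le k$ rounded squarings then give $\bm z(\bm Y)$. Each of them is an integer product followed by a digit extraction, so this part has $O(dS+ks)$ edges.
\item[(b)] We apply Lemma \ref{lem:nodes} to each of the $m$ coordinates of $\bm z(\bm Y)$ and form the numbers of the $t$ addresses $a_\omega(\bm Y)$. This part has at most $m\,s\,k^{C\log\lambda}$ edges.
\item[(c)] We apply Lemma \ref{lem:route} twice, with the numbers $\sigma(w_\omega)$ and $\sigma(-w_\omega)$, to obtain nodes $\Phi_a^+$ and $\Phi_a^-$. The output node forms $\sum_a\theta_a(u)(\Phi_a^+-\Phi_a^-)$, which equals \eqref{eq:lookup}. It has $2N$ incoming edges, of which at most $2t$ are active.
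\end{enumerate}

Let $u_{NN}$ be the network obtained from $\mathcal N$ by Lemma \ref{lem:real}. Then $u_{NN}=\sum_a\theta_a(u)\phi_a$, where
\begin{equation}\label{eq:features}
\phi_a(\bm y)=\sum_{j=0}^d\pi_j(\bm y)\sum_{\omega:\,a_\omega(\bm Y^j(\bm y))=a}w_\omega.
\end{equation}
Each $\phi_a$ is the output of the same network with a different choice of output weights, so it is continuous and piecewise linear. By \eqref{eq:features}, at most $(d+1)t$ features are nonzero at $\bm y$, and $\sum_a|\phi_a(\bm y)|\le\sum_\omega|w_\omega|\le2$. By \eqref{eq:lookup} and \eqref{eq:lift}, $u_{NN}(\bm y)$ is a convex combination of elements within $2^{-n}$ of $u(\bm y)$. This proves the error bound.

It remains to compare the sizes with \eqref{eq:WA}. We have $L\ge3$, and \eqref{eq:params} gives
\[
\ell,\lambda\le CL,\qquad m\le CdL,\qquad k\le CdqL,\qquad s,S\le CnL.
\]
Hence $t$, and the numbers of edges in (a) and (b), are at most $n(dqL)^{C\log L}$. Next, $2^p+1\le9d/r$, $2Q+1\le18mq\lambda^6$ and $q^\ell\le2qn$, so that
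\[
N\le(18dqn/r)^d\,(18m\lambda^6)^{d\ell}\le(qn/r)^d(dL)^{Cd\ell}.
\]
In particular $\log(N+t)\le(dL)^C$. By Lemma \ref{lem:route}, part (c) has at most $(N+t)(dL)^C$ edges, and its depth and number of active edges are at most $t(dL)^C$. We count every edge of (a) and (b) as active, and bound the depth of these parts by their number of edges. Lemma \ref{lem:real} then gives the stated bounds, after enlarging $C$.
\end{proof}

A large $q$ makes the table small, while a small $q$ makes the interpolation formula short. There is room to do both, which gives our main result.

\begin{theorem}\label{thm:main}
Fix $d\ge1$, a class $\U$ as in Assumption \ref{as:class}, and any $\kappa>0$. There is a constant $C=C(d,\kappa,c_0,C_0)$ such that the following holds for every $M\ge4$, with
\[
\eta_M=2^{C\sqrt{\log M}\,\log\log M}=M^{o(1)}.
\]
There is a ReLU network $u_{NN}=\sum_a\theta_a(u)\phi_a$, of complexity at most $M\eta_M$ and of cost and depth at most $M^{1/d}\eta_M$, such that
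\begin{equation}\label{eq:main}
\sup_{\bm y\in[0,1]^d}\|u(\bm y)-u_{NN}(\bm y)\|\le\exp\big(-(\kappa M)^{1/d}\big)\qquad\text{for all }u\in\U.
\end{equation}
Only the output weights $\pm\theta_a(u)$ depend on $u$. They are linear in $u$ and have norm at most $C$. At every $\bm y\in[0,1]^d$, at most $M^{1/d}\eta_M$ features are nonzero, and $\sum_a|\phi_a(\bm y)|\le2$.
\end{theorem}

\begin{proof}
Take $r$ and $C_1$ from Lemma \ref{lem:class}. Let $n\ge4$ be the least integer with $C_12^{-n}\le\exp(-(\kappa M)^{1/d})$, so that $n\le CM^{1/d}$. Apply Theorem \ref{thm:explicit} to $u/C_1$ with $q=2^{\lceil\sqrt{\log n}\rceil}$, and multiply the output weights by $C_1$. Then $L\le C\log n$ and $\ell\le C\sqrt{\log n}$, so \eqref{eq:WA} gives
\[
W\le n^d\,2^{C\sqrt{\log n}\,\log\log n},\qquad A\le n\,2^{C\sqrt{\log n}\,\log\log n}.
\]
These are the required bounds.
\end{proof}

We add three remarks. First, $u_{\Lambda_M}$ itself belongs to $\U$. If the theorem is applied to $u_{\Lambda_M}$, the output weights become fixed linear combinations of the $M$ quasi-optimal coefficients, and the error with respect to $u$ exceeds that of $u_{\Lambda_M}$ by at most the right side of \eqref{eq:main}.

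Second, changing each $\theta_a(u)$ by at most $\delta$ changes $u_{NN}$ by at most $2\delta$. In the scalar case, the output weights therefore need only $O(1)$ more digits than the desired answer.

Third, for the class $\Hr$ with $r$ fixed, the dimension may grow with the accuracy. If $\log d=o(\log n/\log\log n)$, we can choose $q$ with $\log(d\log n)=o(\log q)$ and $\log q=o(\log n/\log\log n)$. Then \eqref{eq:WA} gives $W=n^{(1+o(1))d}$ and $A=n^{1+o(1)}$.

\subsection{Lower bounds}

The first bound below adapts the counting of linear pieces in \cite{Yar17} to active edges. The second is a localized form of the argument of DeVore, Howard and Micchelli \cite{DHM}. It uses the Remez inequality of Brudnyi and Ganzburg \cite{BG}: if $\Omega\subset[0,1]^d$ has positive measure and $f$ is a real polynomial of total degree at most $D$, then
\begin{equation}\label{eq:remez}
\sup_{[0,1]^d}|f|\le(4d/|\Omega|)^D\sup_\Omega|f|.
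\end{equation}

\begin{theorem}\label{thm:lower}
Let $V=\R$, and let $\psi_j$ be the monomials, or the Legendre or Chebyshev polynomials of $[0,1]$, with maximum modulus $1$. There are $c,C>0$, depending only on $d$ and $C_0$, such that the following hold in the uniform norm.
\begin{enumerate}
\item There is $u\in\U$ from which every ReLU network of cost at most $A$, whatever its size, has distance at least $c\,4^{-A}$.
\item Fix a partition of $[0,1]^d$ into $K$ measurable cells. Suppose that on each cell the approximation of $u$ is determined by $T\ge1$ real parameters which depend continuously, or linearly, on $u\in\U$. Then the error is at least $(2K)^{-CT^{1/d}}$ for some $u\in\U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbb P_D$ be the space of polynomials of total degree at most $D\ge1$, with the uniform norm on $[0,1]^d$. If $f\in\mathbb P_D$ has norm at most $1$, its Chebyshev coefficients are at most $2^d$ and its Legendre coefficients are at most $(2D+1)^d$ in modulus. Its monomial coefficients are at most $2^d(D+1)^d6^D$, since the coefficients of the Chebyshev polynomial of degree $j$ on $[0,1]$ have absolute sum at most $6^j$. As $b(\bm\nu)\le C_0(1+|\bm\nu|)$, there is a constant $C_2$ such that
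\begin{equation}\label{eq:ball}
\{f\in\mathbb P_D:\|f\|_\infty\le2^{-C_2D}\}\subset\U\qquad\text{for all }D\ge1.
\end{equation}

For the first claim take $u=2^{-2C_2}y_1^2$. Given an input, go through the hidden nodes in a fixed topological order. Whether a node has an active incoming edge is determined by which earlier nodes are nonzero. If it has none, its value is zero. If it has one, we ask whether its value is nonzero. At most $A$ questions are asked, so the set of nonzero hidden nodes takes at most $2^A$ values.

The inputs with a given set of nonzero nodes are described by affine inequalities. They form a convex set, on which the network is affine. The network is therefore affine on some segment of the $y_1$-axis of length at least $2^{-A}$. On an interval of length $h$, every affine function differs from $y_1^2$ by at least $h^2/8$ in the uniform norm. This proves the first claim.

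For the second, choose a cell $\Omega$ with $|\Omega|\ge1/K$, and put $D=\lceil dT^{1/d}\rceil$. Then $\dim\mathbb P_D>(D/d)^d\ge T$. The $T$ parameters used on $\Omega$ are continuous on the sphere of radius $2^{-C_2D}$ in $\mathbb P_D$, which lies in $\U$ by \eqref{eq:ball}. By the Borsuk--Ulam theorem, they take the same values at some $f$ and $-f$ on this sphere. These two functions have the same approximation on $\Omega$. By \eqref{eq:remez}, one of the two errors is at least
\[
\sup_\Omega|f|\ge(4dK)^{-D}\,2^{-C_2D}\ge(2K)^{-CT^{1/d}}.\qedhere
\]
\end{proof}

Consider these classes at the accuracy \eqref{eq:main}, with $M$ large. The first part forces a cost of at least $cM^{1/d}$. The second part, with $K=1$, forces at least $cM$ weights in any fixed architecture whose weights depend continuously on $u$. Theorem \ref{thm:main} meets both bounds simultaneously, up to the factor $M^{o(1)}$.

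With $K=M^{O(1)}$, the second part gives $T\ge cM/\log^dM$. This applies to finite elements and splines on fixed meshes of polynomial size, and to mixtures which send each input to one of polynomially many experts by a fixed rule, provided that the parameters are continuous in $u$. It also applies to linear methods with $N=M^{O(1)}$ basis functions supported on axis-parallel boxes. The boxes cut the cube into at most $(4N+1)^d$ cells, so some point lies in at least $cM/\log^dM$ of them. For $d\ge2$, none of these methods comes close to \eqref{eq:sparse}.

\section{Conclusions}

For analytic functions of a fixed number of variables, the exponent $1/d$ in the quasi-optimal rate governs the number of stored parameters, but it need not govern the work at each input. We constructed a network whose size is almost that of the quasi-optimal polynomial and whose cost is almost linear in the number of correct digits. It keeps a useful property of the network in \cite{DW}: the hidden layers are chosen from coefficient bounds alone, and the target enters linearly through the last layer.

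Several questions remain. We do not know whether $\eta_M$ can be replaced by a power of $\log M$, or whether the $\theta_a(u)$ can be taken to be point values of $u$. Also, although the exponent of the cost is sharp, that of the number of nonzero features may not be. For a linear method with $N=n^{O(1)}$ measurable features, of which at most $T$ are nonzero at any point, Theorem \ref{thm:lower} applies with $K\le(N+1)^T$. It gives $T\ge n^{d/(d+1)-o(1)}$ at accuracy $2^{-n}$, while our construction has $T\le n^{1+o(1)}$.

\appendix

\section{Proof of Lemma \ref{lem:route}}\label{app:route}

\begin{proof}
A \emph{slot} is a triple of hidden nodes $(\chi,a,v)$. It is either \emph{full}, with $\chi=1$, an address $a\in\{1,\dots,N\}$ and a value $0\le v\le\sum_\omega v_\omega$, or \emph{empty}, with all three entries zero.

We use gadgets which take two slots and return two slots. A \emph{comparator} orders the slots by an integer key. The key is either $a$, or $2\cdot\mathbf 1[a>a_0]-\chi$ for a fixed integer $a_0\ge1$. A \emph{merger} receives two full slots. If their addresses agree, it adds the first value to the second and empties the first slot; otherwise it changes nothing. By \eqref{eq:gates}, each gadget has $O(1)$ edges.

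Inside each gadget we replace the constant source $1$ by a node with the value
\[
\max\{\chi,\chi'\}=\sigma\big(\chi+\sigma(\chi'-\chi)\big),
\]
where $\chi$ and $\chi'$ belong to the two incoming slots. If either slot is full, the gadget acts as before. If both are empty, all its nodes are zero, since it no longer has biases. It then returns two empty slots, and none of the edges entering its nodes is active.

We use Batcher's theorem \cite{Bat} that $j$ items can be sorted by a fixed arrangement of $O(\log^2j)$ layers of disjoint comparators. First form the $t$ slots $(1,a_\omega,v_\omega)$ and sort them by address. Then apply a merger to positions $i$ and $i+1$, for $i=1,\dots,t-1$ in turn. The full slots now have distinct addresses, and the slot with address $a$ carries the value $\Phi_a$. This stage has $O(t\log^2t)$ edges.

Let $2^h$ be the least power of two with $2^h\ge\max\{N,t\}$. Add empty slots, whose nodes have no incoming edges, until there are $2^h$ slots. We move the full slots to their addresses in $h$ rounds, keeping the following invariant. The positions $1,\dots,2^h$ are divided into consecutive blocks of equal length, and every full slot lies in the block that contains its address. Initially there is one block.

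In each round, sort every block by the second key, with $a_0$ the last position of the lower half of the block. Slots addressed to the lower half have key $-1$, empty slots have key $0$, and slots addressed to the upper half have key $1$. The addresses are distinct, so at most half of the slots have key $-1$ and at most half have key $1$. After sorting, the invariant therefore holds for the half blocks. After $h$ rounds the value in position $a$ is $\Phi_a$, also when this position is empty.

These rounds consist of $O(h^3)$ layers. Each layer has at most $2^h$ gadgets, and at most $t$ of them receive a full slot. The rounds thus have $O(2^hh^3)$ edges, $O(th^3)$ active edges and depth $O(h^3)$.
\end{proof}

\section{Proof of Lemma \ref{lem:real}}\label{app:real}

\begin{proof}
We use shifted grids with a partition of unity, a device that appears in \cite{Yar18}, and combine them with the positive homogeneity of $\sigma$. Put $\delta=1/(4d+4)$ and $\operatorname{clip}(x)=\sigma(x)-\sigma(x-1)$. For $0\le j\le d$ and $1\le i\le d$, let
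\[
x_i^j=2^Sy_i+\frac{j}{d+1}\in[0,2^S+1),\qquad Y_i^j=\lfloor x_i^j\rfloor.
\]
Then $Y_i^j\in\{0,\dots,2^S\}$ and $|Y_i^j-2^Sy_i|\le1$.

The map $x\mapsto|x-2^l|$ sends $[0,2^{l+1}]$ to $[0,2^l]$ and preserves the distance to $\Z$. Applying it for $l=S,\dots,0$, and then applying $x\mapsto\min\{x,1-x\}$, computes $\operatorname{dist}(x_i^j,\Z)$ exactly with $O(S)$ edges. Define
\[
v_j=\operatorname{clip}\Big(\delta^{-1}\min_i\operatorname{dist}(x_i^j,\Z)-1\Big),\qquad
\pi_j=\min\Big\{1,\sum_{l\le j}v_l\Big\}-\min\Big\{1,\sum_{l<j}v_l\Big\}.
\]
For fixed $i$, the $d+1$ numbers $x_i^j$ are spaced $4\delta$ apart modulo $1$, so at most one of them has distance less than $2\delta$ from $\Z$. There are only $d$ coordinates, so $v_j=1$ for some $j$. It follows that $0\le\pi_j\le v_j$ and $\sum_j\pi_j=1$.

Next fix $i$ and $j$. Starting from $x=x_i^j$, for $l=S,\dots,0$ compute $\epsilon_l=\operatorname{clip}((x-2^l)/\delta)$ and replace $x$ by $x-2^l\epsilon_l$. We always have $\epsilon_l\in[0,1]$. If $\pi_j>0$, then $\operatorname{dist}(x_i^j,\Z)>\delta$, and induction shows that the $\epsilon_l$ are exactly the binary digits of $Y_i^j$. Hence, whether or not $\pi_j$ vanishes,
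\[
\pi_jY_i^j=\sum_{l=0}^S2^l\min\{\pi_j,\epsilon_l\}.
\]
All the numbers $\pi_j$ and $\pi_jY_i^j$ are therefore computed exactly, for every $\bm y$, with $O(d^2S)$ edges.

Take $d+1$ copies of $\mathcal N$. In copy $j$, replace the inputs by $\pi_j\bm Y^j$ and the constant source by $\pi_j$. Since $\sigma(\pi_jx)=\pi_j\sigma(x)$, each node of this copy has $\pi_j$ times the value that it has in $\mathcal N$ at the input $\bm Y^j$. The copy thus returns $\pi_j\,\mathcal N(\bm Y^j)$ and has at most $A'$ active edges. Merging the output nodes of the $d+1$ copies completes the construction.
\end{proof}

\end{document}
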